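# Feature Maps of Intrinsic Dimension for Rough Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—The usual feature maps for additive kernels spend several features on every histogram bin and control only the absolute error. This work shows that, for *rough* kernels, all kernel distances can be preserved to relative error $\epsilon$ with a number of features governed by the doubling dimension $s$ of the data, however many bins and data points there are. A kernel is rough if its metric is comparable to a power $p<1$ of another metric. We: (i) obtain $O(s\epsilon^{-2}\log\log s+s\epsilon^{-3/2}\log s)$ features for the intersection kernel, and $O(s\epsilon^{-2}+s\epsilon^{-1}\log s)$ for the Laplace kernel and for any fixed power $p<1$ of the Euclidean distance; (ii) prove a worst-case lower bound of order $s\epsilon^{-2}$ in all three cases, for small $\epsilon\ge2^{-s/8}$; and (iii) determine which additive homogeneous kernels with continuous signature admit a bound in terms of $s$ and $\epsilon$. The negative half of (iii) uses the recent counterexample to the Lang–Plaut problem. The maps depend on the data domain, and the results concern their size, not the cost of computing them.

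**Index Terms**—Kernel methods, feature map, dimension reduction, doubling dimension, intersection kernel.

## 1 INTRODUCTION

An explicit feature map lets an algorithm designed for Euclidean vectors work with a non-linear kernel, at a cost set by the number of features. Vedaldi and Zisserman [1] constructed such maps for the additive homogeneous kernels, proved that their error does not depend on the number $D$ of histogram bins, and proposed them for distance-based algorithms as well. Two limitations remain. The number of features is proportional to $D$, even when the data have few degrees of freedom. Moreover, the error is absolute, so the small distances that determine nearest neighbors are not controlled.

In this paper we ask for which kernels both limitations can be removed, and how many features are then needed. The answer reverses the ranking found in [1]. The intersection kernel, which is the hardest to approximate there, admits such maps, while the smooth $\chi^2$, Jensen-Shannon, and Hellinger's kernels do not.

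**Related work.** The Johnson–Lindenstrauss lemma [2] preserves the distances among $N$ points of a feature space with $O(\epsilon^{-2}\log N)$ features, which is optimal unless $\epsilon$ is very small [3]. For nearest neighbors to a fixed query, the doubling dimension $s$ can take the place of $\log N$ [4]. Lang and Plaut [5] and Gupta *et al.* [6] asked whether dimension and distortion can be bounded in terms of $s$ when all distances must be preserved. A recent preprint [7] answers this negatively, so some hypothesis on the kernel is necessary.

Positive results concern *snowflakes*, the powers $d^p$, $p<1$, of a metric $d$. Assouad [8] embedded every doubling snowflake in a Euclidean space. Later versions [9], [10] reach dimension $O(s)$, but with a distortion that grows with $s$. Distortion $1+\epsilon$ was obtained for snowflakes of the line by Kahane [11] and Talagrand [12]. For snowflakes of Euclidean sets, Gottlieb and Krauthgamer [13] obtained it in dimension $\tilde O(s^2\epsilon^{-4})$, and Bartal *et al.* [14] in dimension $\tilde O(s\epsilon^{-3})$. Bartal and Gottlieb [15] give analogues within $l^q$ spaces. Relative errors have also been studied for the Gaussian kernel on Euclidean domains and manifolds [16], [17].

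Applied to a kernel metric $\rho$, the results of [13], [14] reproduce $\rho^p$, and hence change the kernel. For the intersection kernel itself we know of no earlier bound in terms of $s$ and $\epsilon$ alone.

**Contributions and overview.** The main theorem gives such a bound for every rough kernel (Sect. 2). Among the homogeneous kernels, roughness can be read from the signature and is also necessary (Sect. 2.2). The construction uses non-linear filters (Sect. 3) to repair a random projection at the places and scales where it fails (Sect. 4). A lower bound shows that the leading term is optimal for Euclidean snowflakes, the setting of [13], [14], and optimal up to a factor $\log\log s$ for the intersection kernel (Sect. 5). Sect. 6 compares the result with existing feature maps, and Sect. 8 contains the proofs.

## 2 ROUGH KERNELS AND FAITHFUL FEATURE MAPS

**Faithful maps.** A real positive definite (PD) kernel $K$ on a set $X$, finite or infinite, has the metric

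$$\rho(x,y)=\sqrt{K(x,x)+K(y,y)-2K(x,y)},$$

where points at distance zero are identified. A map $\hat\Psi:X\to\mathbb R^n$ is *$\epsilon$-faithful* if

$$\forall x,y\in X:\quad(1-\epsilon)\rho(x,y)\le\|\hat\Psi(x)-\hat\Psi(y)\|\le(1+\epsilon)\rho(x,y).$$

**Doubling dimension.** The set $X$ has *doubling dimension at most $s$* if every bounded subset can be covered by at most $2^s$ sets of at most half its $\rho$-diameter. This property passes to subsets. For $R\ge r$ it implies that

$$\text{a set of diameter}\le R\text{ is covered by at most }(2R/r)^s\text{ sets of diameter}\le r.\tag{1}$$

**Rough kernels.** The kernel is *rough*, with parameters $0<p<1$ and $b\ge1$, if there is a metric $d$ on $X$ such that

$$\rho\le d^{\,p}\le b\rho.\tag{2}$$

**Theorem 1.** *Let $K$ satisfy (2) on a set $X$ of doubling dimension at most $s$, where $s\ge16$. For every $0<\epsilon<1$ there is an $\epsilon$-faithful map $X\to\mathbb R^n$ with:*

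*(a) $n\le Cs\,(\epsilon^{-2}+\epsilon^{-1}\log s)$, if $(X,d)$ is isometric to a subset of a Hilbert space or if $p<1/2$;*

*(b) $n\le Cs\,(\epsilon^{-2}\log\log s+\epsilon^{-3/2}\log s)$, if $p=1/2$;*

*(c) $n\le Cs\,(\epsilon^{-2}\log s+\epsilon^{-3/2}s)$, in all cases.*

*The constant $C$ depends only on $p$ and $b$.*

### 2.1 Examples

**Intersection kernel.** For $K(x,y)=\sum_l\min\{x_l,y_l\}$, the function $\rho^2=\|x-y\|_1$ is itself a metric. Case (b) applies with an absolute constant. The doubling dimension for $\rho$ is at most twice that for the $l^1$ distance.

**Generalized RBF kernel.** For $K(x,y)=\exp(-\|x-y\|_1)$, the function $\rho^2$ is an increasing concave function of a metric, vanishing at zero. It is therefore a metric, and case (b) applies again.

**Euclidean snowflakes.** For $0<p<1$, the kernel $\frac12(\|x\|^{2p}+\|y\|^{2p}-\|x-y\|^{2p})$ has $\rho=\|x-y\|^p$. This is case (a).

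**Laplace kernel.** Let $K(x,y)=e^{-t}$, where $t=\|x-y\|_2$. Both $\rho^2$ and the metric of the Gaussian kernel $e^{-t^2}$ are comparable to $\min\{t,1\}$. Taking a multiple of the latter metric as $d$ gives case (a), with an absolute constant.

### 2.2 Homogeneous kernels

As in [1], a histogram is a vector with non-negative entries. An additive homogeneous kernel has the form

$$K(x,y)=\sum_{l=1}^D\sqrt{x_ly_l}\;\mathcal K(\log y_l-\log x_l),\tag{3}$$

where terms with $x_ly_l=0$ vanish and the *signature* $\mathcal K$ is a real PD function. The $\gamma$-homogeneous kernels with $\gamma>0$ reduce to (3) by substituting $x_l^\gamma$ for $x_l$.

**Theorem 2.** *Let $\mathcal K$ be continuous, with $\mathcal K(0)=1$. If*

$$\mathcal K\not\equiv1\quad\text{and}\quad\limsup_{\lambda\to0}\frac{1-\mathcal K(2\lambda)}{1-\mathcal K(\lambda)}<4,\tag{4}$$

*then (3) is rough, with parameters independent of $D$, and Theorem 1 applies. If (4) fails, then for every $n$ and every $\epsilon<1$ there is a finite set of histograms, of doubling dimension at most an absolute constant, with no $\epsilon$-faithful map into $\mathbb R^n$.*

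The limit in (4) is $2$ for the intersection kernel and $4$ for the $\chi^2$ and Jensen-Shannon kernels. Hellinger's kernel has $\mathcal K\equiv1$. The last sentence of Theorem 2 is the only result here that relies on [7].

## 3 FILTERS

The homogeneous kernel map separates coarse and fine detail by Fourier analysis. An arbitrary data set has no such structure, and this section provides substitutes.

**Conventions.** We assume (2), take $X$ finite, and identify it with its exact feature vectors in a Euclidean space $\mathcal H$. Set $\alpha=1/p-1>0$. The positive constants $C,c$ depend only on $p,b$ and may change from line to line. For a pair $x,y$ we write $\rho=\rho(x,y)$ and $\delta F=F(x)-F(y)$. Balls $B(x,r)$ are closed. An *$r$-net* is a maximal subset with pairwise distances greater than $r$. Matrices carry the Frobenius norm.

**Localization.** The first lemma is a standard partition of unity.

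**Lemma 1.** *For every $r>0$ there is a map $u:X\to\mathbb R^X$ such that $\|u(x)\|=1$, $u_z(x)=0$ when $\rho(x,z)>r$, and $\|\delta u\|\le Cs(\rho/r)^{1+\alpha}$.*

**Low-pass filters.** These move each point by at most $r$ and suppress increments much smaller than $r$. The parameter $\ell$ is the number of scales over which the transition takes place.

**Lemma 2.** *In cases (a), (b), (c) of Theorem 1, let $\ell=2$, $\ell=\log s$, $\ell=\lceil s\rceil$ respectively. If $p<1/2$, first replace $(d,p)$ by $(\sqrt d,2p)$. Then for every $r>0$ there is a map $P_r:X\to\mathcal H$ with*

$$\|P_rx-x\|\le r,\qquad\|\delta P_r\|\le C\rho\min\{1,(e^\ell\rho/r)^\alpha\}.\tag{5}$$

Case (b) is a regularized counterpart of Minty's extension theorem [18].

**High-pass filters.** The next filter acts like a given matrix on small increments, yet has small amplitude. It applies McShane's formula [19] row by row, so its constants do not involve $s$.

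**Lemma 3.** *Let $\Phi$ be a 2-Lipschitz map from $Y\subset X$ to a Euclidean space, and let $t>0$. For matrices $M$ mapping that space to $\mathbb R^n$ there are vectors $\Pi_t(M;x)\in\mathbb R^n$, $x\in Y$, with $\Pi_t(0;x)=0$ and*

$$\|\Pi_t(M;x)-\Pi_t(M';x)\|\le4t\|M-M'\|,\tag{6}$$

$$\|\Pi_t(M;x)-\Pi_t(M;y)-M\,\delta\Phi\|\le C\|M\|\rho\,(\rho/t)^\alpha.\tag{7}$$

**Local averaging.** Averaging with Lemma 1 would cost a factor $s$ in the Lipschitz constant. This can be avoided by letting the weights depend on the function being averaged.

**Lemma 4.** *Let $a$ map $Y\subset X$ to a Euclidean space, with $\|a\|\le h$, and let $r>0$ and $0<\tau\le h$. There is a map $\tilde a$ on $\mathcal H$, with Lipschitz constant at most $16h^2/(\tau r)$, such that for every $x\in Y$ the value $\tilde a(x)$ is within $\tau$ of the convex hull of $a(Y\cap B(x,r))$.*

## 4 CONSTRUCTION OF THE FEATURE MAPS

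### 4.1 One band of scales

A random projection to about $s\epsilon^{-2}$ dimensions is very likely to be accurate at any one place and scale. Making it accurate on $L$ scales at once by a union bound costs a factor $L$. The next lemma moves this factor to a term of lower order in $1/\epsilon$.

**Lemma 5.** *Assume (5) and let $0<\epsilon\le c$. Let $Y\subset X$ have pairwise distances greater than $r$. Let $F$ be a 1-Lipschitz map from $Y$ to a Euclidean space, with $\|F\|\le R$ and $R\ge r$. If*

$$n\ge Cs\left(\frac{\log\ell}{\epsilon^2}+\frac1\epsilon\log\frac{sR}{\epsilon r}\right),\tag{8}$$

*then there is $f:Y\to\mathbb R^n$ with $\|f\|\le CsR$ and $\big|\|\delta f\|-\|\delta F\|\big|\le C\epsilon\rho$ for all pairs.*

The idea is to let the projection change by $O(\epsilon)$ from each scale to the next. By Gaussian concentration, most matrices are accurate at a given place, are close to a matrix accurate at each place one scale below, and so on recursively. Accuracy is not a convex condition, but it survives averaging over matrices at distance $\sqrt\epsilon$ from one another. Lemma 4 can therefore reconcile the choices made at neighboring places. The successive changes are then added up through high-pass filters, in the manner of a paraproduct [20].

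### 4.2 All scales

The low-pass filters split the exact feature map into overlapping bands. With slowly varying windows, the squared distances in the bands add up to $\rho^2$ within a factor $1\pm C\epsilon$. Each band is compressed by Lemma 5. As in Assouad's construction [8], well separated bands can share the same coordinates, so two groups of coordinates suffice. The resulting dimension is

$$\boxed{n\le Cs\left(\epsilon^{-2}\log\ell+\epsilon^{-3/2}\ell+\epsilon^{-1}\log s\right)}\tag{9}$$

and the three values of $\ell$ in Lemma 2 give the three cases of Theorem 1.

## 5 OPTIMALITY OF THE DIMENSION

The counting argument of Larsen and Nelson [3] adapts to these kernels.

**Theorem 3.** *Consider the intersection kernel on $l^1$-normalized histograms, the Laplace kernel, or a Euclidean snowflake with fixed exponent. There is $c>0$ such that, whenever $s\ge16$ and $2^{-s/8}\le\epsilon\le c$, some finite set of doubling dimension at most $s$ has no $\epsilon$-faithful map with fewer than $cs\epsilon^{-2}$ features.*

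Thus the worst-case dimension is $\Theta(s\epsilon^{-2})$ for the Laplace kernel and Euclidean snowflakes when $2^{-s/8}\le\epsilon\le c/\log s$. For the intersection kernel it is determined up to a factor $O(\log\log s)$ when $2^{-s/8}\le\epsilon\le c/\log^2s$.

## 6 COMPARISON WITH OTHER FEATURE MAPS

**Spectral, piecewise linear, and Nyström maps.** On a single bin $[0,1]$ the intersection kernel has $\rho=\sqrt{|x-y|}$, so a faithful map is nowhere differentiable. This excludes, in every finite dimension, the maps of [1], of Maji and Berg [21], and of Perronnin *et al.* [22]. It also excludes every bounded linear map from the exact feature space to $\mathbb R^n$, since the resulting coordinates are absolutely continuous.

**Kernel values.** A faithful map also gives a uniform bound of the kind proved in [1]. For the intersection kernel on normalized histograms, add the zero histogram to $X$, which raises $s$ by at most one, and translate so that $\hat\Psi(0)=0$. Polarization gives $|\langle\hat\Psi(x),\hat\Psi(y)\rangle-K(x,y)|\le6\epsilon$ on $X$.

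**Cost.** The maps of [1] have closed forms and do not depend on the data. Ours depend on $X$, and no efficient algorithm for them is claimed.

## 7 SUMMARY

Every rough kernel has feature maps that preserve all distances to relative error $\epsilon$, in a dimension governed by the doubling dimension of the data. For the intersection and Laplace kernels and for Euclidean snowflakes, the leading term is that of the Johnson–Lindenstrauss lemma with $s$ in place of $\log N$, up to a factor $\log\log s$ in the first case. Whether this factor and the lower order terms can be removed is left open.

## 8 PROOFS

The following known results are used. In (T2) and (T3), $G$ is a matrix with $n$ rows and independent $N(0,1/n)$ entries.

**(T1)** A Lipschitz map from a subset of a metric space into a Hilbert space extends to the whole space with the same constant, provided that the metric is Hilbertian [23] or is the square root of a metric [18].

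**(T2)** If $A$ is closed and $\Pr(G\in A)\ge1/2$, then $\Pr(\operatorname{dist}(G,A)>t)\le e^{-nt^2/2}$. This follows from Gaussian isoperimetry [24].

**(T3)** Let $U$ lie in the ball of radius 2 about the origin. Suppose that, for some $Q\ge2$ and all $0<\eta\le1$, it is covered by $(Q/\eta)^{2s}$ sets of diameter at most $\eta$. If $n\ge Ct^{-2}s\log Q$, then $\sup_{v\in U}\big|\|Gv\|-\|v\|\big|\le t$ with probability at least $1-e^{-ct^2n}$. This is the matrix deviation inequality [25] combined with Dudley's entropy bound [24].

**(T4)** Suppose that each of finitely many events has probability at most $q$ and is mutually independent of all but at most $k$ of the events, itself included. If $eqk\le1$, then with positive probability none occurs. This is the Lovász local lemma [26], used for doubling metrics in [6], [9], [10].

### 8.1 Compression of a band

*Proof of Lemma 5:* Let $\Lambda=\max\{\ell,1300\}$, $r_0=sR/\epsilon$, and $r_j=\Lambda^{-j}r_0$. Let $J$ be the first index with $r_J\le r$, and let $N_j$ be an $r_j$-net of $Y$ for $0\le j\le J$. Balls are taken in $Y$.

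**Step 1: localization.** Take $u$ from Lemma 1 at radius $r_0$ and set $\Phi(x)=u(x)\otimes F(x)$. Since also $\|\delta u\|\le2$, we have $\|\delta u\|\le Cs\rho/r_0$ for all pairs. The identity $\delta\Phi=u(x)\otimes\delta F+\delta u\otimes F(y)$ gives

$$\big|\|\delta\Phi\|-\|\delta F\|\big|\le C\epsilon\rho.\tag{10}$$

In particular, $\Phi$ is 2-Lipschitz when $\epsilon\le c$, and $\|\Phi\|\le R$. The columns of a matrix acting on $\Phi$ form blocks indexed by $X$. The vector $\Phi(x)$ uses only blocks within distance $r_0$ of $x$.

**Step 2: recursively good matrices.** For $z\in N_j$, call $M$ *accurate at $(j,z)$* if

$$\big|\|M\delta\Phi\|-\|\delta\Phi\|\big|\le\epsilon\rho\quad\text{whenever }x\in B(z,2r_j)\text{ and }r_{j+2}<\rho\le r_j.$$

For $j<J$, the *children* of $(j,z)$ are the $(j+1,z')$ with $z'\in N_{j+1}\cap B(z,3r_j)$. By (1) there are at most $(12\Lambda)^s$ of them. Starting from $j=J$, where there are no children, define the closed sets

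$$A_{j,z}=\{M\text{ accurate at }(j,z):\ \operatorname{dist}(M,A_{j+1,z'})\le\epsilon\text{ for every child}\}.$$

We claim that

$$\Pr(G\notin A_{j,z})\le\Lambda^{-s}.\tag{11}$$

Consider the vectors $\delta\Phi/\rho$ for the pairs in the definition of accuracy. They have norm at most 2. Two of them differ by at most $\eta$ if their corresponding endpoints are within $\eta r_{j+2}/8$. All endpoints lie in $B(z,3r_j)$, so by (1) we can apply (T3) with $Q=96\Lambda^2$. Accuracy therefore fails with probability at most $e^{-c\epsilon^2n}$. By induction and (T2), the condition for a given child fails with probability at most $e^{-\epsilon^2n/2}$. A union bound and (8) prove (11).

**Step 3: choice of $G$.** For $z\in N_0$ consider three requirements:

1. $G\in A_{0,z}$;
2. $\|G\Phi(x)\|\le2R$ for all $x\in B(z,r_0)$;
3. $\operatorname{dist}(G,A_{j,z'})\le\sqrt\epsilon/2$ for all $j\le J$ and $z'\in N_j\cap B(z,r_0)$.

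Each fails with probability at most $\Lambda^{-s}$. For the first, this is (11). For the second, apply (T3) to $\Phi(B(z,r_0))/R$ with $t=1$ and $Q=8s/\epsilon$. For the third, (1) and (T2) bound the probability by $(J+1)(4r_0/r)^se^{-\epsilon n/8}$, which is small enough by (8).

By downward induction on $j$, membership in $A_{j,z'}$ depends only on the blocks used by $\Phi$ on $B(z',4r_j)$. The same then holds for the distance to $A_{j,z'}$. Hence the requirements at $z$ depend only on blocks within $6r_0$ of $z$, and they share blocks with the requirements of at most $48^s$ points of $N_0$. Since $3e\,48^s\Lambda^{-s}<1$, (T4) provides a matrix satisfying all the requirements. Fix this matrix $G$ from now on.

**Step 4: convex relaxation.** For $x\in Y$, consider random matrices $\mathbf M$ that take finitely many values, all in

$$\bigcup\{A_{j,z}:z\in N_j\cap B(x,2r_j)\},$$

and that satisfy $\mathbb E\|\mathbf M-G\|^2\le\epsilon$. Let $\mathcal M_j(x)$ be the set of their means. It is convex and has two further properties.

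(P1) *If $M\in\mathcal M_j(x)$ and $r_{j+2}<\rho(x,y)\le r_j$, then $\big|\|M\delta\Phi\|-\|\delta\Phi\|\big|\le4\epsilon\rho$.*

Write $v=\delta\Phi$ and $M=\mathbb E\mathbf M$. The upper bound on $\|Mv\|$ follows from Jensen's inequality. The variance of $\mathbf Mv$ is at most $\mathbb E\|(\mathbf M-G)v\|^2\le\epsilon\|v\|^2$. Since $\|v\|\le2\rho$,

$$\|Mv\|^2\ge\mathbb E\|\mathbf Mv\|^2-\epsilon\|v\|^2\ge\|v\|^2-2\epsilon\rho\|v\|-\epsilon\|v\|^2\ge\|v\|(\|v\|-4\epsilon\rho),$$

which gives the lower bound.

(P2) *If $M\in\mathcal M_{j-1}(y)$, there is $M'$ with $\|M'-M\|\le7\epsilon$ that belongs to $\mathcal M_j(x)$ for every $x\in B(y,r_j)$.*

Choose $z'\in N_j\cap B(y,r_j)$. Then $(j,z')$ is a child of every $(j-1,z)$ with $z\in N_{j-1}\cap B(y,2r_{j-1})$. We can thus move each value of $\mathbf M$ by at most $\epsilon$ into $A_{j,z'}$. The second moment about $G$ becomes at most $(\sqrt\epsilon+\epsilon)^2\le\epsilon(1+3\sqrt\epsilon)$.

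Next, independently with probability $\theta=4\sqrt\epsilon$, replace the value by a point of $A_{j,z'}$ nearest to $G$. By requirement 3, the second moment is now at most

$$(1-\theta)\,\epsilon\,(1+3\sqrt\epsilon)+\theta\epsilon/4\le\epsilon.$$

The mean has moved by at most $\epsilon+\frac32\theta\sqrt\epsilon=7\epsilon$. Finally, $z'\in B(x,2r_j)$ for every $x\in B(y,r_j)$. This proves (P2).

**Step 5: slowly varying matrices.** We construct matrix-valued maps $M_0,\dots,M_J$ on $\mathcal H$ such that, for $x\in Y$,

$$\operatorname{dist}(M_j(x),\mathcal M_j(x))\le2\epsilon,\qquad\operatorname{Lip}(M_j)\le\frac{1300\,\epsilon}{r_j},\qquad\|M_j(x)-M_{j-1}(x)\|\le10\epsilon.\tag{12}$$

The constant map $M_0=G$ satisfies the first two conditions, by requirement 1.

Suppose that $M_{j-1}$ is given. By (P2), for each $y\in Y$ there is a matrix $a(y)$ with $\|a(y)\|\le9\epsilon$ such that $M_{j-1}(y)+a(y)\in\mathcal M_j(x)$ for all $x\in B(y,r_j)$. Apply Lemma 4 with $h=9\epsilon$, $\tau=\epsilon$, and radius $r_j$. Set $M_j=M_{j-1}+\tilde a$. Since $\operatorname{Lip}(\tilde a)\le1296\epsilon/r_j$ and $\|\tilde a\|\le10\epsilon$ on $Y$, the last two conditions in (12) hold.

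For the first condition, $\tilde a(x)$ is within $\epsilon$ of a convex combination $\sum_y\pi_ya(y)$ over $y\in B(x,r_j)$. By convexity, $\sum_y\pi_y(M_{j-1}(y)+a(y))$ lies in $\mathcal M_j(x)$. It differs from $M_j(x)$ by at most $\epsilon+r_j\operatorname{Lip}(M_{j-1})\le2\epsilon$.

**Step 6: the map.** Set $\tilde M_j=M_j\circ P_{r_j}$ and $\Delta_j=\tilde M_j-\tilde M_{j-1}$. On $Y$, (5) and (12) give

$$\|\tilde M_j-M_j\|\le C\epsilon,\qquad\|\Delta_j\|\le C\epsilon,\qquad\|\delta\Delta_j\|\le\frac{C\epsilon\rho}{r_j}\min\{1,(e^\ell\rho/r_j)^\alpha\}.\tag{13}$$

Define

$$f(x)=G\Phi(x)+\sum_{j=1}^J\Pi_{r_{j+1}}(\Delta_j(x);x).$$

By (6), the $j$-th term has norm at most $C\epsilon r_{j+1}$. Hence $\|f\|\le2R+C\epsilon r_0\le CsR$. If $\rho>r_0$, both $\|\delta f\|$ and $\|\delta F\|$ are at most $C\epsilon\rho$, as required.

Suppose that $r<\rho\le r_0$, and let $i$ be the number of indices $1\le j\le J$ with $r_{j+1}\ge\rho$. Then $r_{i+2}<\rho\le r_i$. The terms with $j>i$ contribute at most $C\epsilon\rho$ to $\delta f$. For $j\le i$, by (6), (7), and (13), the increment of the $j$-th term differs from $\Delta_j(x)\delta\Phi$ by at most

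$$C\epsilon\rho\left(\frac{\rho}{r_{j+1}}\right)^\alpha+\frac{C\epsilon\rho}{\Lambda}\min\{1,(e^\ell\rho/r_j)^\alpha\}.$$

Summed over $j\le i$, the first part gives at most $C\epsilon\rho$. The second gives at most $C\epsilon\rho\,\ell/\Lambda\le C\epsilon\rho$. Since $G+\sum_{j\le i}\Delta_j=\tilde M_i$, we obtain

$$\|\delta f-\tilde M_i(x)\,\delta\Phi\|\le C\epsilon\rho.$$

The matrix $\tilde M_i(x)$ is within $C\epsilon$ of $\mathcal M_i(x)$, so (P1) and (10) complete the proof. □

### 8.2 Proofs of the theorems

*Proof of Theorem 1:* It suffices to treat finite sets. Indeed, after requiring $\hat\Psi(x_0)=0$ at a base point, each $\hat\Psi(x)$ lies in a compact ball, and Tychonoff's theorem applies. It also suffices to obtain error $C\epsilon$ for $\epsilon\le c$ in the dimension (9).

**Bands.** For $k\in\mathbb Z$ let $Q_k=P_{e^{\ell k}}$. Fix a pair with $e^{\ell i}\le\rho<e^{\ell(i+1)}$, and let $v_k=\delta Q_k-\delta Q_{k+1}$. Using the first bound in (5) for $k<i$ and the second for $k\ge i$, we get

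$$\sum_kv_k=x-y,\qquad\|v_k\|\le C\rho\,e^{-c|k-i|}.\tag{14}$$

Let $m=\lceil\epsilon^{-1/2}+\max\{2,2/\alpha\}\,\ell^{-1}\log(s/\epsilon)\rceil$ and $\Gamma=e^{\ell m}$. Then

$$s\Gamma^{-1/2}\le\epsilon,\qquad\Gamma^{-\alpha/2}\le\epsilon,\qquad\log\Gamma\le C(\ell\epsilon^{-1/2}+\log s).\tag{15}$$

Let the window $W(t)$ equal $\sin(\pi t/2)$ on $[0,1]$, one on $[1,2]$, $\cos(\pi(t-2)/2)$ on $[2,3]$, and zero elsewhere. Define

$$F_w=\sum_kW(k/m-2w)\,(Q_k-Q_{k+1}),\qquad w\in\mathbb Z.$$

The sequences $\xi_k=(W(k/m-2w))_w$ are unit vectors with $\|\xi_k-\xi_{k'}\|\le2|k-k'|/m$. Therefore (14) yields

$$\Big|\sum_w\|\delta F_w\|^2-\rho^2\Big|=\frac12\Big|\sum_{k,k'}\|\xi_k-\xi_{k'}\|^2\langle v_k,v_{k'}\rangle\Big|\le\frac{C\rho^2}{m^2}\le C\epsilon\rho^2.\tag{16}$$

In particular, each $F_w$ is 2-Lipschitz. Only the indices $2mw<k<2mw+3m$ occur in $F_w$, so (5) also gives

$$\|F_w\|\le C\Gamma^{2w+3},\qquad\|\delta F_w\|\le C\rho\,(\rho/\Gamma^{2w})^\alpha.\tag{17}$$

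**Compression.** Fix $w$, let $r=\Gamma^{2w-1}$, and apply Lemma 5 to $F_w/2$ on an $r$-net. By (15), a dimension $n$ of order (9), the same for all $w$, is enough. Doubling the result gives a map $f_w$ on the net with $\big|\|\delta f_w\|-\|\delta F_w\|\big|\le C\epsilon\rho$.

On the net we have $\|\delta P_{r/4}\|\ge\rho/2$. Hence $f_w$ is a $C$-Lipschitz function of the Euclidean vector $(F_w(x),\epsilon P_{r/4}x)$. Extend this function by (T1) and project its values onto a ball containing the original ones. This defines $f_w$ on all of $X$, with

$$\|f_w\|\le Cs\Gamma^{2w+3},\qquad\|\delta f_w\|\le C\|\delta F_w\|+C\epsilon\rho\min\{1,(\rho/\Gamma^{2w-2})^\alpha\}.\tag{18}$$

Both $f_w$ and $F_w$ are $C$-Lipschitz. Moving $x$ and $y$ to nearest net points therefore shows that, for all pairs,

$$\big|\|\delta f_w\|-\|\delta F_w\|\big|\le C\epsilon\rho+C\Gamma^{2w-1}.\tag{19}$$

**Summation.** Call $w$ *active* for a pair of distinct points if $\Gamma^{2w-1/2}\le\rho<\Gamma^{2w+7/2}$. Exactly one even and one odd index are active. For these, the right side of (19) is at most $C\epsilon\rho$.

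For the indices below the active ones, use the first bounds in (17) and (18). For those above, use the second bounds. The resulting series are geometric apart from at most one term, and (15) gives

$$\sum_{w\text{ inactive}}\big(\|\delta F_w\|+\|\delta f_w\|\big)\le C\epsilon\rho.$$

Consequently the map

$$\hat\Psi(x)=\Big(\sum_{w\text{ even}}\big(f_w(x)-f_w(x_0)\big),\ \sum_{w\text{ odd}}\big(f_w(x)-f_w(x_0)\big)\Big)\in\mathbb R^{2n}$$

is well defined, and $\|\delta\hat\Psi\|$ is within $C\epsilon\rho$ of $(\sum_w\|\delta F_w\|^2)^{1/2}$. By (16), it is within $C\epsilon\rho$ of $\rho$. □

*Proof of Theorem 2:* In this proof constants depend only on $\mathcal K$, and $\asymp$ denotes equality up to such constants. By Bochner's theorem, $\mathcal K(\lambda)=\int e^{i\omega\lambda}d\kappa(\omega)$ for a symmetric probability measure $\kappa$. Put $\sigma=1-\mathcal K$ and $g(\omega)=|1-e^{i\omega\lambda}|^2$. Then

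$$\sigma(\lambda)=\frac12\int g\,d\kappa,\qquad4\sigma(\lambda)-\sigma(2\lambda)=\frac12\int g^2d\kappa.\tag{20}$$

**Suppose that (4) holds.** Choose $0<\lambda_0\le1$ and $2\le\beta<4$ such that $0<\sigma(2\lambda)\le\beta\sigma(\lambda)$ for $0<\lambda\le\lambda_0$. Choose $1<q<2$ with $2^q>\beta$. The function $\sigma$ is bounded below on $[\lambda_0,2\lambda_0]$ and is at most 2 everywhere. Iterating the inequality until $2^k\lambda$ reaches that interval gives, for $0<\lambda\le\lambda_0$ and all integers $k\ge0$,

$$\sigma(2^k\lambda)\le C\beta^k\sigma(\lambda),\qquad\lambda^q\le C\sigma(\lambda).\tag{21}$$

Where $g\le4^{1-k}$, the angle $\omega\lambda$ is within $2^{-k}\pi$ of $2\pi\mathbb Z$, so $1-\cos(2^k\omega\lambda)\ge c4^kg$. The integral of $g$ over this set is thus at most $C(\beta/4)^k\sigma(\lambda)$. Splitting into the sets $\{4^{-k}<g\le4^{1-k}\}$, we find

$$\int g^{q/2}d\kappa\le C\sum_{k\ge0}(\beta/2^q)^k\,\sigma(\lambda)\le C\sigma(\lambda).$$

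The reverse inequality holds up to a constant because $g\le4$.

For $t\in\{q,2\}$ consider the $L^t$ version of the feature map of [1], with metric

$$d_t(x,y)=\Big(\sum_l\int\big|x_l^{1/t+i\omega}-y_l^{1/t+i\omega}\big|^t\,d\kappa(\omega)\Big)^{1/t},$$

where a power of zero is zero. Note that $d_2=\rho$. A bin with $y_l=e^{-\lambda}x_l$, $\lambda>0$, contributes to $d_t^{\,t}$ the amount

$$x_l\int\big((1-e^{-\lambda/t})^2+e^{-\lambda/t}g\big)^{t/2}d\kappa.$$

If $\lambda>\lambda_0$, or if $y_l=0$, the contribution is $\asymp x_l$ for both values of $t$. If $\lambda\le\lambda_0$, it is $\asymp x_l(\lambda^t+\int g^{t/2}d\kappa)\asymp x_l\sigma(\lambda)$ for both values, by (20), (21), and the preceding estimate. Summing over the bins gives $\rho\asymp d_q^{\,q/2}$. A multiple of $d_q$ therefore satisfies (2) with $p=q/2$.

**Suppose that (4) fails.** By (20) there is a sequence $\lambda\to0$ along which $\int g^2d\kappa\le o(1)\int g\,d\kappa$. This includes the case $\mathcal K\equiv1$. For each integer $j$ we have $|1-e^{ij\omega\lambda}|^2=j^2g+O_j(g^2)$, so $\sigma(j\lambda)=(j^2+o(1))\sigma(\lambda)$. For fixed $a,a'\in\mathbb Z^D$, the histograms $(e^{\lambda a_l})_l$ and $(e^{\lambda a'_l})_l$ then satisfy

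$$\rho^2=(1+o(1))\big(\lambda^2/4+2\sigma(\lambda)\big)\|a-a'\|_2^2.$$

By rational approximation, every finite Euclidean set has a copy among histograms with distortion at most 2, up to scale.

By [7], there is a doubling subset $Z$ of Hilbert space with no bi-Lipschitz embedding into any $\mathbb R^n$. Given $n$ and $\epsilon<1$, the compactness argument used for Theorem 1 yields a finite subset of $Z$ with no embedding in $\mathbb R^n$ of distortion at most $2(1+\epsilon)/(1-\epsilon)$. Its histogram copy has no $\epsilon$-faithful map into $\mathbb R^n$, and has doubling dimension at most twice that of $Z$. □

*Proof of Theorem 3:* In each case, any finite set of unit vectors can be realized as data with $\rho^2=\varphi(\langle x,y\rangle)$. For the Laplace kernel, $\varphi(t)=2-2e^{-\sqrt{2-2t}}$. For the snowflake, $\varphi(t)=(2-2t)^p$.

For the intersection kernel, cut the space into cells by the hyperplanes orthogonal to the vectors, and use two bins per cell. Each vector places the Gaussian measure of the cell in one of the two bins, according to its sign on that cell. The histograms are normalized, and $\varphi(t)=\frac2\pi\arccos t$.

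In all three cases, $\varphi(t)\le2$ and $\varphi(0)-\varphi(t)\ge ct$ on $[0,1]$. For small $\epsilon$ we can therefore choose an integer $k\ge2$, with $c\epsilon^{-2}\le k\le\epsilon^{-2}$, such that

$$\theta:=\varphi(0)-\varphi(k^{-1/2})\ge52\epsilon.$$

Let $m=\lfloor2^{s/2}\rfloor$ and $N=\lfloor2^{s-1}\rfloor$. To each sequence $S_1,\dots,S_N$ of $k$-subsets of $\{1,\dots,m\}$ associate the basis vectors $e_1,\dots,e_m$ and the vectors $k^{-1/2}\mathbf 1_{S_j}$. This set has at most $2^s$ points, so its doubling dimension is at most $s$.

Suppose that every such set has an $\epsilon$-faithful map into $\mathbb R^n$. Translate the image into the ball of radius 3. Round the images of the $e_i$ to points $a_i$ of a fixed $\epsilon$-net of this ball. There are at most $(7/\epsilon)^{nm}$ possibilities for $(a_i)$. If $y$ is the image of $k^{-1/2}\mathbf 1_S$, then the vector $(\|y-a_i\|^2)_i$ is within $13\epsilon\le\theta/4$ of $\varphi(0)\mathbf 1-\theta\mathbf 1_S$ in the $l^\infty$ norm.

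For fixed $(a_i)$, these vectors lie in an affine space of dimension at most $n+1$. Those belonging to different sets $S$ are at $l^\infty$ distance between $\theta/2$ and $3\theta/2$. By comparing volumes, at most $7^{n+1}$ sets $S$ are compatible with $(a_i)$. Hence

$$\binom mk^N\le(7/\epsilon)^{nm}\,7^{(n+1)N}.$$

Since $k\le2^{s/4}$, we have $\log\binom mk\ge cks$. Also $m\log(7/\epsilon)\le CN$. Taking logarithms gives $n\ge cks\ge cs\epsilon^{-2}$. □

### 8.3 Proofs of the remaining lemmas

*Proof of Lemma 1:* Let $\tau=r^{1/p}/3$ and let $N$ be a $\tau$-net for the metric $d$. Set $k=\lceil s\log_2(24b)\rceil$ and

$$\phi_z(x)=\max\{3-d(x,z)/\tau,\,0\}^k\quad(z\in N),\qquad u(x)=\phi(x)/\|\phi(x)\|,$$

with zero coordinates outside $N$. If $\phi_z(x)\ne0$, then $\rho(x,z)\le r$. By (1) and (2), at most $(12b)^s$ coordinates of $\phi(x)$ are non-zero. Also $\|\phi(x)\|\ge2^k\ge2(12b)^s$.

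The mean value theorem and the inequality $t^{k-1}\le t^k+1$ give

$$|\delta\phi_z|\le k\,\frac{d(x,y)}\tau\,\big(\phi_z(x)+\phi_z(y)+1\big).$$

Taking the norm over the coordinates that are non-zero at $x$ or $y$, we obtain $\|\delta\phi\|\le3k\,(d(x,y)/\tau)\max\{\|\phi(x)\|,\|\phi(y)\|\}$. Thus $\|\delta u\|\le6k\,d(x,y)/\tau\le Cs(\rho/r)^{1+\alpha}$. □

*Proof of Lemma 2:* It is enough to obtain $\|P_rx-x\|\le Cr$ in place of the first bound, since $r$ can then be rescaled.

**Case (a).** On an $r$-net we have $\rho\le r^{-\alpha}d$. By (T1), the inclusion of the net in $\mathcal H$ extends to a map $P_r$ on $X$ with $\|\delta P_r\|\le r^{-\alpha}d\le C\rho(\rho/r)^\alpha$. Comparing $x$ with a nearest net point gives $\|P_rx-x\|\le Cr$. This in turn gives $\|\delta P_r\|\le C\rho$ for $\rho\ge r$.

**Case (b).** Here $\alpha=1$ and $\rho^2\le d\le b^2\rho^2$. Let $N$ be an $r$-net and let $\eta=r^2/s$. For a probability vector $\pi$ on $N$, write $\bar\pi=\sum_z\pi_zz$ and

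$$E_x(\pi)=2\sum_z\pi_zd(x,z)-\sum_z\pi_z\|z-\bar\pi\|^2+\eta\sum_z\pi_z\log\pi_z.$$

Up to a linear function of $\pi$, this equals $\|\bar\pi\|^2+\eta\sum_z\pi_z\log\pi_z$. It therefore has a unique minimizer $\pi^x$, which has full support, and

$$E_x(\pi)-E_x(\pi^x)=\|\bar\pi-\bar\pi^x\|^2+\eta\,KL(\pi\,|\,\pi^x).\tag{22}$$

Set $P_rx=\bar\pi^x$. By (1),

$$\sum_ze^{-\rho(x,z)^2/\eta}\le\sum_{k\ge0}\big(4(k+1)e^{-k^2}\big)^s\le8^s.$$

Use $d\ge\rho^2$, the identity $\sum_z\pi_z\rho(x,z)^2=\|x-\bar\pi\|^2+\sum_z\pi_z\|z-\bar\pi\|^2$, and Gibbs' inequality to get

$$E_x(\pi)\ge\|x-\bar\pi\|^2+\sum_z\pi_z\big(\rho(x,z)^2+\eta\log\pi_z\big)\ge\|x-\bar\pi\|^2-r^2\log8.$$

A point mass at a nearest net point has $E_x\le2b^2r^2$. Hence $\|P_rx-x\|\le Cr$.

Now apply (22) to $E_x(\pi^y)$ and to $E_y(\pi^x)$, and add. Write $t=\|\pi^x-\pi^y\|_1\le2$. Pinsker's inequality and the triangle inequality for $d$ yield

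$$2\|\delta P_r\|^2+\eta t^2\le2\sum_z(\pi^y_z-\pi^x_z)\big(d(x,z)-d(y,z)\big)\le2t\,d(x,y).$$

So $t\le2d(x,y)/\eta$, and $\|\delta P_r\|^2\le t\,d(x,y)\le C\rho^2\min\{1,s\rho^2/r^2\}$.

**Case (c).** With $u$ from Lemma 1 at radius $r$, set $S_rx=\sum_zu_z(x)^2z$. Then $\|S_rx-x\|\le r$, so $\|\delta S_r\|\le3\rho$ when $\rho>r$. When $\rho\le r$,

$$\|\delta S_r\|=\Big\|\sum_z\big(u_z(x)^2-u_z(y)^2\big)(z-x)\Big\|\le4r\|\delta u\|\le Cs\rho(\rho/r)^\alpha.$$

Let $P_r=\ell^{-1}\sum_{k=0}^{\ell-1}S_{e^{-k}r}$. The terms with radius less than $\rho$ contribute at most $3\rho$ to $\|\delta P_r\|$. The others are bounded by a geometric series, whose factor $s$ is cancelled by $\ell^{-1}$. Thus $\|\delta P_r\|\le C\rho$. If $\rho\le e^{-\ell}r$, only terms of the second kind occur, and they sum to at most $C\rho(e^\ell\rho/r)^\alpha$. □

*Proof of Lemma 3:* For a single row $a$, define

$$\Pi_t(a;x)=\max_{z\in Y}\big\{\langle a,\Phi(x)-\Phi(z)\rangle-2\|a\|\,t^{-\alpha}d(x,z)\big\}.$$

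The term $z=x$ is zero. Since $\|\Phi(x)-\Phi(z)\|\le2d(x,z)^p$, the terms with $d(x,z)^p>t$ are non-positive and may be omitted. Each remaining term is a $4t$-Lipschitz function of $a$, which proves (6) for one row.

Moreover, $\Pi_t(a;x)-\langle a,\Phi(x)\rangle$ is a maximum over $Y$ of functions of $x$ that are $2\|a\|t^{-\alpha}$-Lipschitz for $d$. Since $d\le(b\rho)^{1+\alpha}$, this proves (7) for one row. For a matrix, apply the definition to each row and sum the squared estimates. □

*Proof of Lemma 4:* By scaling, assume that $h=1$. For $x\in Y$ and $t\ge0$, let $\mu(x,t)$ be the point of least norm in the convex hull of $a(Y\cap B(x,t))$. Fix $x,y\in Y$. Put $q(t)=\|\mu(x,t)\|^2$ for $t\ge0$ and $q(t)=1$ for $t<0$. This function is non-increasing, with values in $[0,1]$.

If $\mu$ is the point of least norm in a convex set containing $v$, then $\|v-\mu\|^2\le\|v\|^2-\|\mu\|^2$. Both $\mu(x,t)$ and $\mu(y,t)$ lie in the convex set defining $\mu(x,t+\rho)$, and both have squared norm at most $q(t-\rho)$. Hence

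$$\|\mu(x,t)-\mu(y,t)\|^2\le4\big(q(t-\rho)-q(t+\rho)\big).$$

The integral of the right side over $t$ is at most $8\rho$. The average $\bar\mu(x)=r^{-1}\int_0^r\mu(x,t)\,dt$ therefore satisfies $\|\delta\bar\mu\|\le\sqrt{8\rho/r}$, and it lies in the required convex hull.

On a $(\tau^2r/32)$-net of $Y$, the map $\bar\mu$ is $16/(\tau r)$-Lipschitz. Extend it from this net to a map $\tilde a$ on $\mathcal H$ by (T1). Comparing $x\in Y$ with a nearest net point gives $\|\tilde a(x)-\bar\mu(x)\|\le\tau/2+\tau/2$. □
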